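\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Mo}{\mathcal{M}_1}
\newcommand{\Mt}{\mathcal{M}_2^{\mathcal{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\copt}{c_{\mathrm{opt}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\essup}{ess\,sup}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\kersize}{kersize}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

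\title[A short proof for optimal decoders]{On optimal decoders for ill-posed inverse problems: a short proof of their existence and accuracy bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When different signals produce the same measurement, no decoder can be exact. Gottschling, Campodonico, Antun and Hansen placed the smallest possible error, worst-case or average, between one half of the kernel size of the problem and the kernel size itself, and described optimal decoders variationally. We give one elementary proof, about a page long, for the worst case and for averages of every order $p\in[1,\infty]$. It includes the construction of a Borel optimal decoder and uses neither the Measurable Maximum Theorem nor a selection theorem. One clause of the original statement is false: for $p<\infty$ the decoder returning all minimisers need not be optimal, although each of its Borel selectors is. We determine exactly when that clause holds, and prove all other assertions under the original hypotheses.
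\end{abstract}

\maketitle

\section{Introduction}

Tomography, phase retrieval and many other reconstruction tasks are instances of the problem
\begin{equation}\label{eq:problem}
\text{estimate } x\in\Mo \text{ from } y=F(x,e), \text{ where the noise } e\in\E \text{ is unknown.}
\end{equation}
If two signals can lead to the same $y$, any decoder must err on at least one of them. Gottschling, Campodonico, Antun and Hansen \cite{GCAH} measure this ambiguity by the \emph{kernel size}, the largest or the average distance between signals that share a measurement. Their main result \cite[Thm.~3.11]{GCAH}, together with its worst-case counterpart \cite[Thm.~3.4]{GCAH}, states that the smallest error $\copt$ of a set-valued decoder satisfies
\[
\tfrac12\kersize\le\copt\le\kersize .
\]
It also describes an optimal decoder through the set $\Psi(y)$ of points that minimise the error conditional on $y$.

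Most of the work in \cite{GCAH} goes into showing that $\Psi$ has non-empty compact values, is measurable and has a measurable selector. The aim of this paper is to obtain all of this directly. Its contributions are as follows.

\begin{enumerate}[label=(\Roman*)]
\item \emph{One inequality gives existence, compactness and both bounds.} Let $f_y(z)$ be the error of answering $z$ to the measurement $y$. In the worst case and for every $p$,
\begin{equation}\label{eq:K}
|f_y(z)-f_y(z')|\le d(z,z')\le f_y(z)+f_y(z').
\end{equation}
This lets us treat at once the three cases that are handled separately in \cite{GCAH}.
\item \emph{Measurability needs no theory of set-valued maps.} The set $\Psi(y)$ meets a closed set $A$ exactly when $\min_A f_y=\min f_y$, which is a Borel condition on $y$. Applied to the sublevel sets of one fixed tie-breaking function, the same observation yields a Borel selector.
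\item \emph{One clause of the theorem is corrected.} For $p<\infty$, \cite[Thm.~3.11(ii)]{GCAH} asserts that the set-valued map $\Psi$ is itself optimal. This fails on a space with two points (Example~1 in \S\ref{s:examples}). We prove instead that every Borel selector of $\Psi$ is optimal, and give a necessary and sufficient condition for the optimality of $\Psi$.
\end{enumerate}

\begin{remark}[What is taken as known]
The average-case statement is phrased in terms of a disintegration of a measure. The existence of disintegrations is classical and is recalled in \S\ref{ss:average}; it serves only to give the statement its meaning. The proof works for any disintegration and uses nothing beyond basic integration theory and metric topology. No result of \cite{GCAH} is used.
\end{remark}

\section{Preliminaries}

\subsection{The forward map and the model class}
The setting and the assumptions are those of \cite{GCAH}. Let $\X,\Y,\Z$ be metric spaces, and write $d$ for the metric of $\X$. Fix a non-empty model class $\Mo\subset\X$, a non-empty noise class $\E\subset\Z$ and a forward map $F\colon\Omega\to\Y$, where $\Omega=\Mo\times\E$. The set of measurements is $\Mt=F(\Omega)$.

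\begin{assumption}\label{a:spaces}
The spaces $\X,\Y,\Z$ are second countable, and closed bounded subsets of $\X$ and of $\Z$ are compact.
\end{assumption}

\subsection{Set-valued reconstruction maps}
A \emph{decoder} $\varphi\colon\Mt\rightrightarrows\X$ assigns a subset of $\X$ to each measurement. We identify points with singletons, so that ordinary functions are decoders. A \emph{selector} of $\varphi$ is a function $\psi$ with $\psi(y)\in\varphi(y)$ for all $y$. We call $\varphi$ \emph{measurable} if
\[
\varphi^\ell(A)=\{y\in\Mt:\varphi(y)\cap A\neq\emptyset\}
\]
is a Borel subset of $\Mt$ for every closed $A\subset\X$.

The Hausdorff distance from a point $x$ to a non-empty set $B\subset\X$ is $d^H(x,B)=\sup_{z\in B}d(x,z)$, and $d^H(x,\emptyset)=\infty$. It is lower semicontinuous, hence Borel, in $x$. We also write $\dist(x,B)=\inf_{z\in B}d(x,z)$. The \emph{residual} of a decoder is
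\[
r_\varphi(x,e)=d^H\bigl(x,\varphi(F(x,e))\bigr),\qquad (x,e)\in\Omega .
\]

\begin{assumption}\label{a:bounded}
Each feasible set $F_y=\{x\in\Mo: F(x,e)=y\text{ for some }e\in\E\}$, $y\in\Mt$, is bounded.
\end{assumption}

\section{Main results}

We state the worst-case theorem in \S\ref{ss:worst} and the average-case theorem in \S\ref{ss:average}. They are proved together in \S\ref{s:proofs}. The dependence of the constants on $(F,\Mo,\E)$ is suppressed.

\subsection{Worst-case optimality bounds}\label{ss:worst}

\begin{definition}[Worst-case optimality constant and kernel size]
Set
\[
\Err^{\mathrm w}(\varphi)=\sup_\Omega r_\varphi,\qquad
\copt^{\mathrm w}=\inf_\varphi\Err^{\mathrm w}(\varphi),\qquad
\kersize^{\mathrm w}=\sup_{y\in\Mt}\diam F_y .
\]
The infimum runs over all decoders, and a decoder attaining it is \emph{optimal with worst-case noise}.
\end{definition}

\begin{theorem}[Worst-case optimality bounds; {\cite[Thm.~3.4]{GCAH}}]\label{thm:worst}
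Suppose that Assumptions \ref{a:spaces} and \ref{a:bounded} hold.
\begin{enumerate}[label=(\roman*)]
\item $\frac12\kersize^{\mathrm w}\le\copt^{\mathrm w}\le\kersize^{\mathrm w}$.
\item The sets $\Psi(y)=\argmin_{z\in\X}\sup_{x\in F_y}d(x,z)$ are non-empty and compact, and the decoder $\Psi$ is optimal with worst-case noise.
\end{enumerate}
\end{theorem}

\subsection{Average optimality bounds}\label{ss:average}

\begin{assumption}\label{a:measure}
The map $F$ is Borel, and $\mu$ is a finite non-zero Borel measure on $\Omega$.
\end{assumption}

\begin{assumption}\label{a:compact}
The set $\Mo$ is compact and the set $\E$ is Borel.
\end{assumption}

``Almost every $y$'' always refers to the image measure $F_*\mu$ on $\Mt$.

\begin{definition}\label{def:dis}
A \emph{disintegration} of $\mu$ along $F$ is a family $(\mu^y)_{y\in\Mt}$ of Borel probability measures on $\Omega$ with two properties:
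\begin{enumerate}[label=(\roman*)]
\item $\mu^y(F^{-1}(y))=1$ for almost every $y$;
\item for every Borel $g\colon\Omega\to[0,\infty]$, the function $y\mapsto\int g\,d\mu^y$ is Borel, and its integral against $F_*\mu$ equals $\int g\,d\mu$.
\end{enumerate}
\end{definition}

A finite Borel measure on a Borel subset of a Polish space has a disintegration along any Borel map into a second countable metric space, unique up to a null set of $y$ \cite[Thms.~1 and~2]{CP}. This covers our setting, and we fix any one disintegration.

\begin{definition}[Average optimality constant and kernel size]
Let $\mathcal C$ be the class of decoders with Borel residual. For $p\in[1,\infty]$ and $\varphi\in\mathcal C$ set
\[
\Err^{\mathrm a}(\varphi,p)=\|r_\varphi\|_{L^p(\mu)},\qquad
\copt^{\mathrm a}(p)=\inf_{\varphi\in\mathcal C}\Err^{\mathrm a}(\varphi,p),\qquad
\kersize^{\mathrm a}(p)=\|k\|_{L^p(F_*\mu)},
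\]
where $k(y)$ is the norm of $((x,e),(x',e'))\mapsto d(x,x')$ in $L^p(\mu^y\otimes\mu^y)$. A decoder in $\mathcal C$ attaining the infimum is \emph{optimal of order $p$}.
\end{definition}

The function $k$ is Borel because $y\mapsto(\mu^y\otimes\mu^y)(B)$ is Borel for rectangles $B$, and hence for all Borel sets $B\subset\Omega\times\Omega$.

\begin{theorem}[Average optimality bounds; {\cite[Thm.~3.11]{GCAH}}, corrected]\label{thm:average}
Suppose that Assumptions \ref{a:spaces}, \ref{a:measure} and \ref{a:compact} hold. Let $p\in[1,\infty]$ and
\[
\Psi(y)=\argmin_{z\in\X}\int d(x,z)^p\,d\mu^y(x,e)\quad(p<\infty),\qquad
\Psi(y)=\argmin_{z\in\X}\ \essup_{(x,e)\sim\mu^y}d(x,z)\quad(p=\infty).
\]
\begin{enumerate}[label=(\roman*)]
\item $\frac12\kersize^{\mathrm a}(p)\le\copt^{\mathrm a}(p)\le\kersize^{\mathrm a}(p)$.
\item The decoder $\Psi$ has non-empty compact values, is measurable, belongs to $\mathcal C$ and has a Borel selector. Every Borel selector of $\Psi$ is optimal of order $p$.
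\item If $p=\infty$, then $\Psi$ itself is optimal of order $p$.
\end{enumerate}
\end{theorem}

\begin{remark}[Exceptional measurements]
In \cite{GCAH}, integrals and essential suprema with respect to $\mu^y$ are written over $F^{-1}(y)$. We take them over $\Omega$. The two conventions agree whenever $\mu^y$ is concentrated on the fibre, so they give the same errors and constants. Ours also keeps $\Psi(y)$ compact on the exceptional null set, where $\mu^y(F^{-1}(y))$ may vanish.
\end{remark}

The only assertion of \cite[Thm.~3.11]{GCAH} missing from Theorem~\ref{thm:average} is (iii) for finite $p$. The next result shows how much of it is true.

\begin{proposition}[Returning all minimisers]\label{prop:all}
In Theorem~\ref{thm:average}, let $p<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\Psi$ is optimal of order $p$ if and only if, for almost every $y$ and all $z,z'\in\Psi(y)$,
\begin{equation}\label{eq:tie}
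d(x,z)=d(x,z')\quad\text{for $\mu^y$-almost every }(x,e).
\end{equation}
\item This condition holds if $p>1$ and $\X$ is a convex subset of a normed space, with the induced metric.
\item In all cases $\Err^{\mathrm a}(\Psi,p)\le3\,\copt^{\mathrm a}(p)$.
\end{enumerate}
\end{proposition}

\section{Examples}\label{s:examples}

In both examples $p<\infty$, $\E=\{0\}$, $F$ is constant and $\mu$ is the uniform probability measure on a finite set $\Omega$. There is then a single measurement $y$, and $\mu^y=\mu$.

\subsection*{Example 1: The set of all minimisers need not be optimal}
Let $\X=\Mo=\{0,1\}\subset\R$. Either answer $z\in\X$ has error $2^{-1/p}$, so $\Psi(y)=\{0,1\}$ and $r_\Psi\equiv1$. Therefore
\[
\Err^{\mathrm a}(\Psi,p)=1>2^{-1/p}=\copt^{\mathrm a}(p)=\kersize^{\mathrm a}(p).
\]
For $p=1$ the same values are obtained with $\X=\R$, where $\Psi(y)=[0,1]$.

The step that fails in \cite{GCAH} is the first display of part (d) in the proof of Proposition~7.12. Each point of $\Psi(y)$ minimises the integral, but the Hausdorff distance puts the supremum over these points \emph{inside} the integral. The proof of the upper bound in part (e) there relies on the same step. The bound itself is correct, by Theorem~\ref{thm:average}(i).

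\subsection*{Example 2: The constants are sharp}
Example~1 attains the upper bound in Theorem~\ref{thm:average}(i). For the other constants, let $n\ge3$ and let $\X$ be the graph with vertices $a_1,\dots,a_n,b_1,\dots,b_n$ and edges $a_ib_j$ for $i\ne j$, equipped with its path metric. Then $d(a_i,b_i)=3$, while $d(a_i,b_j)=1$ and $d(a_i,a_j)=2$ for $i\ne j$. With $\Mo=\{a_1,\dots,a_n\}$,
\[
\int d(x,b_j)^p\,d\mu=\frac{n-1+3^p}{n},\qquad
\int d(x,a_j)^p\,d\mu=2^p\,\frac{n-1}{n}.
\]
For large $n$ this gives $\Psi(y)=\{b_1,\dots,b_n\}$ and $\Err^{\mathrm a}(\Psi,p)=3$. As $n\to\infty$, we have $\copt^{\mathrm a}(p)\to1$ and $\kersize^{\mathrm a}(p)\to2$. So neither the factor $\frac12$ in Theorem~\ref{thm:average} nor the factor $3$ in Proposition~\ref{prop:all} can be improved for any finite $p$.

\section{Relation to previous work}

The framework, the bounds and the formulas for $\Psi$ come from \cite{GCAH}, and the devices in our proof have classical precedents. What we add is their combination into a short direct argument, together with the correction for finite $p$.

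\textbf{The original proof and its successors:}
The only earlier proof of the general statement that we know is \cite[\S\S7.2--7.4]{GCAH}. In the average case it confines the minimisers to a ball by means of an essential diameter and a Fubini argument. It then applies the Measurable Maximum Theorem \cite[Thm.~18.19]{AB} twice, once to $\Psi$ and once to its residual. That theorem rests in turn on the selection theorem of Kuratowski and Ryll-Nardzewski \cite{KRN}. Below, the confinement argument is replaced by the right half of \eqref{eq:K}, the two applications by the identities \eqref{eq:hit} and \eqref{eq:res}, and the selection theorem by the function \eqref{eq:h}. The later papers \cite{GIGS,GGC} establish analogous bounds for finite datasets, where measurable selection is not an issue.

\textbf{Optimal recovery and Bayes procedures:}
The factor two between the radius and the diameter of information is classical. See \cite{MR} for worst-case optimal recovery, and \cite{Pla} for worst-case and average errors in normed spaces. Minimising the conditional error separately for each $y$ is the usual construction of a Bayes procedure, whose measurability was studied by Brown and Purves \cite{BP}.

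\textbf{Fr\'echet means:}
For finite $p$, the set $\Psi(y)$ is the Fr\'echet $p$-mean of the posterior distribution. Such sets are known to be non-empty and compact in Heine--Borel spaces \cite{EJ}. For $p=1$, Yang \cite[\S2]{Yang} uses the Lipschitz bound in \eqref{eq:K}, and its right half at minimisers, for this purpose. Functions satisfying \eqref{eq:K} are known as Kat\v{e}tov functions \cite{Kat}.

\textbf{Measurable selection:}
Reducing an infimum to a countable dense set is a standard device for normal integrands \cite[Ch.~14]{RW}. Up to normalisation, the function \eqref{eq:h} is Szpilrajn's characteristic function of a sequence of sets \cite{Szp}. Minimising it amounts to choosing a lexicographically least point, an old idea in uniformisation and selection theory; see \cite{Wag} for a survey of that field.

\section{Discussion and Outlook}

Our proof uses the compactness of $\Mo$ only to know that errors are finite. In Theorem~\ref{thm:average} and Proposition~\ref{prop:all} it is therefore enough that $\Mo$ be Borel and that $(x,e)\mapsto d(x,z_0)$ lie in $L^p(\mu)$ for some $z_0\in\X$. Indeed, by \eqref{eq:tower} below, this function then lies in $L^p(\mu^y)$ for all $y$ outside a Borel null set. On that set we replace $\mu^y$ by a fixed Dirac mass, and the proof applies unchanged. For finite $p$ this admits Gaussian priors on $\R^N$.

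The theorems also show that, when errors are measured by the Hausdorff distance, set-valued decoders never improve on single-valued ones. A theory in which a decoder gains from reporting several candidates would need a different loss.

\section{Proofs}\label{s:proofs}

\subsection{A common notation for both settings}
For non-negative functions $g$ on $\Omega$ and $u$ on $\Mt$, possibly infinite, define:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\|g\|$ & $\|g\|_y$ & $\|u\|_*$\\
\midrule
worst case & $\sup_\Omega g$ & $\sup_{F^{-1}(y)}g$ & $\sup_{\Mt}u$\\[2pt]
average case & $\|g\|_{L^p(\mu)}$ & $\|g\|_{L^p(\mu^y)}$ & $\|u\|_{L^p(F_*\mu)}$\\
\bottomrule
\end{tabular}
\end{center}
In the second row $g$ is Borel and $u$ agrees almost everywhere with a Borel function. Inside $\|\cdot\|_y$ the variable is always $(x,e)$. The functional $\|\cdot\|_y$ is monotone and subadditive, and $\|c\|_y=c$ for constants $c$. Moreover, $y\mapsto\|g\|_y$ is Borel in the average case, and in both cases
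\begin{equation}\label{eq:tower}
\|g\|=\bigl\|\,y\mapsto\|g\|_y\,\bigr\|_* .
\end{equation}
For suprema this is clear, and for $p<\infty$ it is Definition~\ref{def:dis}(ii) applied to $g^p$. For $p=\infty$, the inequality $\|g\|_y\le t$ means $\mu^y(g>t)=0$. By Definition~\ref{def:dis}(ii) this is a Borel condition on $y$, and it holds for almost every $y$ exactly when $\mu(g>t)=0$.

For $B\subset\X$ put
\[
f_y(B)=\|d^H(x,B)\|_y,\qquad\text{so that}\qquad f_y(z)=\|d(x,z)\|_y,\qquad \Psi(y)=\argmin_{z\in\X}f_y(z).
\]
From now on we drop the labels $\mathrm w$, $\mathrm a$ and $p$, and in the average case consider errors only for $\varphi\in\mathcal C$. The definitions then read
\begin{equation}\label{eq:dict}
\Err(\varphi)=\bigl\|\,y\mapsto f_y(\varphi(y))\,\bigr\|_*,\qquad
\kersize=\bigl\|\,y\mapsto\|f_y(x)\|_y\,\bigr\|_* .
\end{equation}
The first formula is \eqref{eq:tower} for $g=r_\varphi$, since $r_\varphi(x,e)=d^H(x,\varphi(y))$ on the fibre $F^{-1}(y)$, which carries $\mu^y$ for almost every $y$. The second holds because $\|f_y(x)\|_y$ equals $\diam F_y$ in the worst case and, by Tonelli's theorem, $k(y)$ in the average case. For $p=\infty$, Tonelli's theorem is applied to the sets $\{d(x,x')>t\}$.

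\subsection{Proof of Theorems \ref{thm:worst} and \ref{thm:average}}

\begin{proof}
Steps 2 and 3 are needed only in the average case.

\smallskip
\emph{Step 1: minimisers exist.}
Each $f_y(z)$ is finite, because $F_y$, respectively $\Mo$, is bounded. Applying $\|\cdot\|_y$ to the triangle inequalities
\[
d(x,z)\le d(x,z')+d(z,z'),\qquad d(z,z')\le d(x,z)+d(x,z')
\]
gives \eqref{eq:K}. By the left half of \eqref{eq:K}, $f_y$ is continuous on $\X$. By the right half its sublevel sets are bounded, and so they are compact. Hence $f_y$ attains a minimum $m_A(y)$ on every non-empty closed set $A\subset\X$. With $m=m_\X$, the set $\Psi(y)=\{z:f_y(z)\le m(y)\}$ is non-empty and compact.

\smallskip
\emph{Step 2: measurability.}
The function $m_A$ is Borel, being the infimum of the Borel functions $y\mapsto f_y(z)$ over a countable dense set of points $z\in A$. Since the minimum over $A$ is attained,
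\begin{equation}\label{eq:hit}
\Psi^\ell(A)=\{y:m_A(y)=m(y)\}.
\end{equation}
So $\Psi$ is measurable.

Let $U_1,U_2,\dots$ be non-empty open sets forming a base of $\X$, with repetitions allowed. Every decoder $\varphi$ with non-empty values satisfies
\begin{equation}\label{eq:res}
d^H(x,\varphi(y))=\sup_n\ \mathbf 1_{\varphi^\ell(\overline{U_n})}(y)\,\dist(x,\overline{U_n}).
\end{equation}
Indeed, no term exceeds the left side, and each $z\in\varphi(y)$ lies in sets $U_n$ of arbitrarily small diameter. Putting $y=F(x,e)$ shows that $\varphi\in\mathcal C$ if $\varphi$ is measurable. In particular, $\mathcal C$ contains $\Psi$ and all its Borel selectors.

\smallskip
\emph{Step 3: a Borel selector.}
We break ties with the function
\begin{equation}\label{eq:h}
h=\sum_{n\ge1}3^{-n}\,\mathbf 1_{U_n},
\end{equation}
which is lower semicontinuous because the $U_n$ are open. Its ternary digits record membership of the basic sets:
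\begin{equation}\label{eq:digit}
\mathbf 1_{U_n}(z)=\lfloor3^nh(z)\rfloor\bmod3 .
\end{equation}
As the $U_n$ separate points, $h$ is injective. It therefore has exactly one minimiser $\psi(y)$ on the compact set $\Psi(y)$. For each real $t$ the set $\{h\le t\}$ is closed, and
\[
\{y:h(\psi(y))\le t\}=\Psi^\ell(\{h\le t\}).
\]
So $h\circ\psi$ is Borel by Step~2. By \eqref{eq:digit}, every $\mathbf 1_{U_n}\circ\psi$ is then Borel, and hence so is $\psi$.

\smallskip
\emph{Step 4: optimality.}
Every $B\subset\X$ satisfies $f_y(B)\ge m(y)$, since $f_y(B)\ge f_y(z)$ for $z\in B$ and $f_y(\emptyset)=\infty$. By \eqref{eq:dict}, every decoder thus has error at least $\|m\|_*$, with equality whenever $f_y(\varphi(y))=m(y)$ for all $y$.

This last condition holds for selectors of $\Psi$ by definition. In the worst case and for $p=\infty$ it also holds for $\Psi$ itself. In those cases $\|\cdot\|_y$ commutes with countable suprema, so a countable dense set $D\subset\Psi(y)$ gives
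\[
f_y(\Psi(y))=\Bigl\|\sup_{z\in D}d(x,z)\Bigr\|_y=\sup_{z\in D}f_y(z)=m(y).
\]
This proves all the optimality assertions and shows that $\copt=\|m\|_*$.

\smallskip
\emph{Step 5: the bounds.}
Take $z\in\Psi(y)$. By minimality and \eqref{eq:K},
\[
m(y)\le f_y(x)\le m(y)+d(x,z)\qquad\text{for all }x\in\X .
\]
Applying $\|\cdot\|_y$ gives $m(y)\le\|f_y(x)\|_y\le2m(y)$. Applying $\|\cdot\|_*$ and using \eqref{eq:dict} gives $\copt\le\kersize\le2\copt$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:all}}

\begin{proof}
(i) For $p<\infty$, two functions $0\le g\le g'$ with the same finite $L^p$ norm agree almost everywhere. Since $\|m\|_*$ is finite, Step~4 shows that $\Psi$ is optimal if and only if $f_y(\Psi(y))=m(y)$ for almost every $y$.

Fix $y$. For each $z\in\Psi(y)$ we have $d(x,z)\le d^H(x,\Psi(y))$, and the left side has norm $m(y)$. If $f_y(\Psi(y))=m(y)$, the two sides therefore agree $\mu^y$-almost everywhere, and \eqref{eq:tie} follows. Conversely, fix $z\in\Psi(y)$ and apply \eqref{eq:tie} with $z'$ ranging over a countable dense subset of $\Psi(y)$. This gives $d^H(x,\Psi(y))=d(x,z)$ for $\mu^y$-almost every $(x,e)$, so $f_y(\Psi(y))=m(y)$.

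(ii) Let $z,z'\in\Psi(y)$ and $w=(z+z')/2$. Then
\[
d(x,w)^p\le\Bigl(\frac{d(x,z)+d(x,z')}2\Bigr)^p\le\frac{d(x,z)^p+d(x,z')^p}2,
\]
and the second inequality is strict wherever $d(x,z)\ne d(x,z')$. If \eqref{eq:tie} failed, integration against $\mu^y$ would give $f_y(w)<m(y)$, which is impossible.

(iii) By \eqref{eq:K}, $\diam\Psi(y)\le2m(y)$. Hence $d^H(x,\Psi(y))\le d(x,z)+2m(y)$ for any $z\in\Psi(y)$, and so $f_y(\Psi(y))\le3m(y)$. The claim follows from \eqref{eq:dict} and $\copt=\|m\|_*$.
\end{proof}

\end{document}
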